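# Critical Nodes in Preferential Attachment Graphs of Large Constant Degree: The Optimum and the Limits of Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical node problem asks for $k$ nodes whose deletion leaves the fewest connected pairs. We study it on Barabási–Albert graphs with $n\to\infty$ nodes and $m$ edges per node. The budget $k$ is any fixed fraction of $n$ that is at least $\varepsilon$, and $m$ is a constant that is large in terms of $\varepsilon$. Let $t=n-k$. For an explicit quantity $s$, the optimum is within $\varepsilon st$ of $(t^2/2-st)_+$ with high probability. For fixed $t/s>2$ and large $m$, every optimal solution has exactly one large component. For $t\ge s$, a linear-time rule that knows the ages of the nodes isolates $(1-\varepsilon)s$ of them. No rule that is stable under rewiring one edge keeps more than $(1+\varepsilon)s$ nodes out of the largest component. The same limit holds for the heuristic of Arulselvan, Commander, Elefteriadou and Pardalos, provided each start accepts at most $(m^\gamma-1)t$ exchanges, for some $\gamma(\varepsilon)>0$. For fixed $1<t/s<2$ and large $m$, these methods leave $\Omega(n^2)$ connected pairs although the optimum is zero.

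## 1. Introduction

In the CRITICAL NODE PROBLEM (CNP), we delete $k$ nodes of a graph so that as few pairs of surviving nodes as possible remain joined by a path. In immunization, the deleted nodes are the vaccinated individuals, and the objective counts the pairs between which an infection can still pass.

Arulselvan, Commander, Elefteriadou and Pardalos [3] proved that the CNP is NP-complete and proposed a heuristic. It builds a maximal independent set, reinserts nodes greedily, and then makes improving exchanges. It found the optimum on all 27 of their scale-free instances, which had at most 150 nodes. They also argued that the objective favors many components of equal size, and they noted that contact networks are continually rewired. This raises three questions about large scale-free networks. What is the optimum? What do optimal solutions look like? Can their heuristic, or any rule that tolerates rewiring, find one?

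Later theory for the CNP has mostly concerned worst-case inputs [1, 16]. For scale-free graphs, Bollobás and Riordan [5] analyzed random deletion and deletion of the oldest nodes. Janson and Thomason [15] studied optimal fragmentation of Erdős–Rényi and random regular graphs into components of sublinear size, and Braunstein et al. [6] gave nonrigorous predictions for its threshold. Broutin and Kang [7] treated components of bounded size in dense random graphs. For independent sets in homogeneous random graphs, the optimum is known to first order [12], and local and low-degree algorithms reach only half of it [13, 18, 20]. Similar gaps hold for balanced bipartite independent sets [17] and induced matchings [9]. We know of no earlier determination of the CNP optimum on scale-free graphs.

We answer the three questions for Barabási–Albert graphs in which each node sends a large constant number $m$ of edges. Let $t=n-k$, and define $s$ by

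$$\int_0^1\exp\Big(-\frac{ms}{2n\sqrt u}\Big)\,du=\frac tn .$$

For fixed $x=t/s>1$, the following values hold to first order as $m$ grows.

| | Connected pairs | Largest component |
|---|---|---|
| Optimum | $(x^2-2x)_+\,s^2/2$ | $\sqrt{(x^2-2x)_+}\;s$ |
| Best rule stable under rewiring | $(x-1)^2s^2/2$ | $(x-1)s$ |

The heuristic of [3], with a cap on its accepted exchanges, cannot beat the second row. The shape of the optimum is decided by a second-order term, which selects one large component rather than several equal ones. When $x$ is large, deleting the neighbors of young nodes separates almost as many pairs as the optimum.

Several tools are borrowed. Our existence proof follows Frieze's combination of second moments with concentration [12], using induced paths as in [10]. The bound for stable rules adapts Wein's overlap argument [20] and a positivity argument of Huang and Sellke [14]. The model used for the heuristic is related to the probe model of Feige et al. [11].

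Section 2 defines the problem and the random graph. Section 3 presents a simple heuristic, and Section 4 determines the optimum. Section 5 proves the limits on heuristics, and Section 6 concludes.

## 2. Problem Definition

**CRITICAL NODE PROBLEM (CNP)**

INPUT: A graph $G$ on $n$ nodes and an integer $k$.

OUTPUT: A set $S$ of $t=n-k$ *survivors* minimizing $P(S)=\sum_C\binom{|C|}2$, where $C$ ranges over the components of $G[S]$.

Let OPT be the minimum. Write $\operatorname{sep}(S)=\binom t2-P(S)$, and let $\operatorname{out}(S)$ be the number of survivors outside a largest component. Then

$$\operatorname{sep}(S)\le t\operatorname{out}(S),\qquad P(S)\ge\binom{t-\operatorname{out}(S)}2. \tag{1}$$

The components can always be divided into two groups, each with at least $\min\{\operatorname{out}(S),t/3\}$ nodes. Indeed, if the largest component has at least $t/3$ nodes, we take it as one group. Otherwise we collect components until their total reaches $t/3$.

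### 2.1. Preferential Attachment Graphs

The nodes are $1,\dots,n$, in order of arrival. Node 2 sends $m$ edges to node 1. Each later node $j$ sends $m$ edges one at a time, choosing each end $i<j$ with probability proportional to its current degree.

We use the representation of Berger, Borgs, Chayes and Saberi [4, Theorem 2.1]. Let $\xi_1=1$, let $\xi_i\sim\mathrm{Beta}(m,(2i-3)m)$ independently for $i\ge2$, and put

$$\pi_{ij}=\xi_i\prod_{i<l<j}(1-\xi_l).$$

Given $\xi$, let the edges be independent, with each edge sent by $j$ ending at $i$ with probability $\pi_{ij}$. The resulting graph has the law of $G$.

Throughout,

$$d=m/2,\qquad L=\log d,\qquad \eta=L^{-2},\qquad w_i=\sqrt{n/i}.$$

"With high probability" (whp) and $o_n(\cdot)$ refer to $n\to\infty$ with $m$ and $\beta=t/n\in(0,1)$ fixed. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the subsequent limit $m\to\infty$. Their constants may depend on fixed parameters such as $\varepsilon$, but not on $m$ or $n$. We assume $0<\varepsilon<1/2$ and omit rounding.

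**Lemma 1.** *For large $m$, whp $\xi$ determines a set of at most $n/d^2$ bad nodes such that, for every other (good) node $i$ and every $j>i$,*

$$(1-\eta)\frac dn w_iw_j\le m\pi_{ij}\le(1+\eta)\frac dn w_iw_j .$$

*Proof.* Let $i_0=n/(2d^2)$. We have $\mathbb E\xi_l=1/(2l-2)$ and $\mathbb E\xi_l^2=O(l^{-2})$. Hence $\sum_{l>i_0}\xi_l^2\to0$ in probability. By Kolmogorov's inequality, the partial sums of $\xi_l-\mathbb E\xi_l$ beyond $i_0$ also tend to zero uniformly, in probability. So whp the product in $\pi_{ij}$ equals $(1+o_n(1))\sqrt{i/j}$ for all $j>i>i_0$.

Call $i$ bad if $i\le i_0$ or $|2i\xi_i-1|>\eta/2$. As $i\to\infty$, the law of $2i\xi_i$ tends to $\mathrm{Gamma}(m)/m$. The second event therefore has limiting probability $e^{-\Omega(\eta^2m)}=o(d^{-2})$. The law of large numbers completes the proof. ∎

Unless stated otherwise, we condition on such a *typical* $\xi$. For any set $\Pi$ of pairs of good nodes, independence of the edges gives

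$$\Pr(\Pi\text{ contains no edge})\le\exp\Big(-(1-\eta)\frac dn\sum_{ij\in\Pi}w_iw_j\Big). \tag{2}$$

### 2.2. The Scale of the Budget

Let $\Psi(z)=\int_0^1e^{-z/\sqrt u}\,du$, and define

$$z=\Psi^{-1}(\beta),\qquad s=zn/d,\qquad x=t/s.$$

As $t$ increases, $z$ decreases and $x$ increases. We have $\Psi(z+y)\le e^{-y}\Psi(z)$ for $y\ge0$, and $\Psi(z)\sim2e^{-z}/z$ as $z\to\infty$. Since $\Psi(z)/z=x/d$,

$$z=L-2\log L+O(1)\quad\text{for $x$ in a compact subset of }(0,\infty). \tag{3}$$

In that range, $s\sim2n\log m/m$. Whenever $x\ge1$, $\beta\le1-\varepsilon$ and $m$ is large, we have $z_0\le z\le L$, where $z_0=\Psi^{-1}(1-\varepsilon)>0$.

### 2.3. Two Classes of Heuristics

A *rule* is any map, possibly randomized, from labeled graphs to sets of $t$ survivors. Obtain $G'$ from $G$ by choosing an edge uniformly and moving its older end to a uniformly random node older than its sender. A rule is *stable* if

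$$\mathbb E\,|S(G)\,\triangle\,S(G')|=o_n(n),$$

where both runs use the same random bits and we do not condition on $\xi$. This is a weak form of low average sensitivity [19]. It places no limit on running time.

For example, deleting the $k$ nodes of highest score is stable whenever scores are computed from neighborhoods of bounded radius and ties are broken by label. Indeed, by local convergence [4], the number of scores that change is bounded in probability.

An *incremental search* visits nodes one at a time, and a visit reveals all edges at that node. The next node may be chosen in any way from the information revealed so far. The final survivors must all have been visited.

## 3. Heuristic for Isolating Young Nodes

The procedure below deletes the neighbors of selected nodes, as acquaintance immunization does [8]. It selects the youngest nodes greedily and runs in linear time.

```
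procedure Isolate(G, t, ε)
1  W ← the ηn youngest nodes;  I ← ∅
2  for j in W, youngest first, while |I| < (1−ε)s do
3      if j has no neighbor in I then I ← I ∪ {j}
4  list I, then the other nodes with no neighbor in I,
       then the rest, each group in order of label
5  return the first t nodes of the list as survivors
```

**Theorem 1.** *Let $m\ge m_0(\varepsilon)$, $x\ge1$ and $\beta\le1-\varepsilon$. Then* Isolate *is stable, and whp it leaves at least $(1-\varepsilon)s$ isolated survivors. In particular, $P(S)\le(t-(1-\varepsilon)s)^2/2$.*

*Proof.* Whether $j$ is accepted depends only on the edges sent by nodes accepted earlier. The law $\pi_{\cdot j}$ is $\pi_{\cdot n}$ conditioned on being smaller than $j$. We may therefore generate these edges from one sequence of independent proposals with law $\pi_{\cdot n}$, skipping proposals that are not older than the sender.

By Lemma 1, a proposal lies outside $W$ with probability $1-o(1)$, and such a proposal is never skipped. So whp only the first $(1-\varepsilon/2)ms$ proposals are needed. They all miss a good node $i$ with probability at least $e^{-(1-\varepsilon/3)zw_i}$. By the bounded differences inequality, the numbers of missed nodes inside and outside $W$ are whp within $o_n(n)$ of their means.

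Inside $W$, at least $\frac12\eta n\,d^{-1+\varepsilon/4}>s$ nodes are missed, because $z\le L$. Each is accepted when reached, so $I$ attains size $(1-\varepsilon)s$. Outside $W$, the number of missed nodes is at least

$$(1-\eta)\,n\Psi\big((1-\varepsilon/4)z\big)-2n/d^2\ \ge\ (1-\eta)e^{\varepsilon z_0/4}t-2n/d^2\ \ge\ t .$$

These nodes have no neighbor in $I$. Hence no neighbor of $I$ survives.

For stability, remove the conditioning on $\xi$ and first ignore the size limit in line 2. Rewiring can then alter acceptance only at nodes reached by a decreasing path within $W$ from the sender or the new end of the edge. We have $\pi_{ij}\le\xi_i$, and $\mathbb E\xi_i\le1/n$ on $W$. So the expected number of such paths from a given node is at most $\sum_l\binom nl(m/n)^l\le e^m$.

The size limit at most doubles the change in $I$. All degrees in $W$ are $o_n(n)$ whp, since $\max_{i\in W}\xi_i\to0$ in probability. Thus the groups in line 4, and hence the survivors, change by $o_n(n)$ nodes whp. ∎

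## 4. Optimal Solutions

### 4.1. Upper Bounds on Separation

Let $b_\delta(S)$ be the number of survivors in components with at most $\delta t$ nodes.

**Lemma 2.** *Fix $\delta\in(0,1]$ and a compact range of $x$. For large $m$, whp every set $S$ of $t$ nodes satisfies*

$$\operatorname{sep}(S)\le st+\frac nd\big(b_\delta(S)\log L+O(t)\big).$$

*Proof.* Divide the good nodes of $S$ into classes according to their components. While two classes each have at most $n/d$ nodes, merge them. This leaves $O(L)$ classes. The set $\Pi$ of pairs in different classes contains no edge, and $|\Pi|\ge\operatorname{sep}(S)-O(tn/d)$.

Write $b=b_\delta(S)$. It suffices to exclude

$$d|\Pi|/n\ge zt+b\log L+Kt$$

for a large constant $K$. In that case $|\Pi|\ge st$, so at least $s$ nodes lie outside the largest class. Every node is then in at least $s$ pairs of $\Pi$.

Use $w_iw_j\ge1+(w_i-1)+(w_j-1)$ in (2). A given set with given classes has no edge in $\Pi$ with probability at most

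$$\exp\big(-zt-b\log L-Kt+O(t)\big)\prod_i e^{-z(w_i-1)/2}.$$

Since $w_i-1\ge(n-i)/(2n)$, we have $\sum_{i\le n}e^{-z(w_i-1)/2}=O(n/L)$. Summing the product over all sets of a size $t_1\in[t-n/d^2,t]$ gives at most

$$O(n/L)^{t_1}/t_1!\le e^{zt+O(t)},$$

by (3). At most $1/\delta$ classes come from components larger than $\delta t$, and the other classes hold at most $b$ nodes. So there are at most $(2/\delta)^tO(L)^b$ ways to choose the classes.

The expected number of violations is at most $n^{O(1)}e^{-Kt+O(t)}$, which tends to zero for large $K$. ∎

**Lemma 3.** *There is $x_0=x_0(\varepsilon)$ such that, if $m\ge m_0(\varepsilon)$, $x\ge x_0$ and $\beta\le1-\varepsilon$, then whp every set $S$ of $t$ nodes has $\operatorname{out}(S)\le(1+\varepsilon)s$.*

*Proof.* Let $y\in\{\varepsilon z/2,\ z+4\}$ and $a=t\max\{1/3,e^{-y/4}\}$. We claim that whp no set $D$ of $(z+y)n/d$ good nodes has $a$ good non-neighbors outside $D$.

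Fix $D$, and let $Y$ count those non-neighbors. By (2), a set $B$ of good nodes outside $D$ consists of non-neighbors with probability at most $\prod_{i\in B}e^{-(z+y/2)w_i}$. Summed over all nodes, these factors give at most $n\Psi(z+y/2)\le te^{-y/2}$. Expanding over $B$, we obtain

$$\mathbb E\,\theta^Y\le\exp\big((\theta-1)te^{-y/2}\big)\qquad(\theta\ge1).$$

Take $\theta=e^{y/4}$. Because $z\ge z_0$, there is $c=c(\varepsilon)>0$ with

$$\Pr(Y\ge a)\le\exp\big(-a(y/4-1+e^{-y/4})\big)\le e^{-ctz}.$$

There are $e^{O(sL)}$ sets $D$, with a constant depending only on $\varepsilon$. Also $tz\ge x_0sL/2$, because $xz=\beta d$ increases with $x$. The claim follows for large $x_0$.

Now suppose that $\operatorname{out}(S)>(1+\varepsilon)s$. Put $s_2=(2z+5)n/d$, which is $O(t/x_0)$.

*Case 1: $\operatorname{out}(S)\le s_2$.* The largest component has at least $t-s_2$ nodes. Choosing $D$ outside it contradicts the claim for $y=\varepsilon z/2$.

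*Case 2: $\operatorname{out}(S)>s_2$.* The components form two groups, one with at least $s_2$ nodes and the other with at least $t/2$. This contradicts the claim for $y=z+4$. ∎

### 4.2. Existence of Good Solutions

**Lemma 4.** *Let $N=n/L$ and $p=(1+2/L)d/n$. For large $m$, there is a coupling with a binomial random graph $H=G(N,p)$ on the $N$ youngest nodes such that whp, after discarding at most $2n/d^2$ nodes, every edge of $G$ among these nodes is an edge of $H$.*

*Proof.* Extend the edges sent by each node $j$ to an infinite independent sequence. Keep the first $m_j$, where the $m_j$ are independent Poisson variables of mean $(1+\eta)m$. In the resulting graph, different pairs are independent. By Lemma 1, each pair of good nodes among the youngest $N$ is present with probability at most $p$, so we can add independent edges to obtain $H$.

Discard the bad nodes and those with $m_j<m$. By Chernoff's bound, whp there are at most $n/d^2$ of the latter. ∎

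For $x>2$, put $g=\sqrt{x^2-2x}$ and $\sigma=x-g$. Then $1<\sigma<2$ and $\sigma x-\sigma^2/2=x$.

**Lemma 5.** *Uniformly for $x$ in a compact subset of $(2,\infty)$, whp some set $S$ of $t$ nodes satisfies*

$$\operatorname{sep}(S)\ge st+\frac nd(\sigma-o(1))\,s\log L .$$

*Proof.* Let $t'=(1+2\eta)t$ and $\ell=\lceil\log L\rceil$. Write $t'=a+b$ with $\ell\mid b$. A *configuration* is a pair $(A,D)$ of disjoint node sets of $H$ with sizes $a$ and $b$. Its *constrained pairs* are the $M=ab+\binom b2$ pairs in $A\cup D$ that meet $D$. It is *valid* if no edge joins $A$ to $D$ and $H[D]$ is a disjoint union of $\ell$-node paths. Let $Z$ count the valid configurations.

*First moment.* There are $b!/(2^{b/\ell}(b/\ell)!)$ systems of such paths on $D$. Hence

$$\mathbb EZ\ge\Big(\frac N{2t'}\Big)^a\Big(\frac{Np}2\Big)^b(bp)^{-b/\ell}(1-p)^M .$$

By (3), $\log(N/t')=z+O(1)$ and $\log(Np)=z+\log L+O(1)$. It follows that

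$$\log\mathbb EZ\ge zt+b\log L-dM/n-O(t).$$

Choose $b$ so that

$$M=st+\frac nd(b\log L-Kt), \tag{4}$$

where the constant $K$ is large enough to give $\mathbb EZ\ge4^{t'}$. This is possible because $M$ runs from $0$ to $\binom{t'}2$ and $x>2$. Then $M=(1+o(1))st$, so $b=(\sigma+o(1))s$.

*Second moment.* Condition on one configuration being valid with a specified path system. Consider a second configuration that shares $r$ nodes with it.

*Case 1: $r\le s/2$.* Suppose that $f$ of the pairs constrained by both are edges. A uniform path system arises by cutting a uniform ordering into blocks. So the fraction of path systems containing those $f$ edges is at most

$$2^f(b-f)!/b!\le(2e/b)^f\le p^f .$$

The conditioning raises the probability of any one such system by a factor of at most $p^{-f}(1-p)^{-\binom r2}$. It therefore raises the probability of validity by a factor of at most $e^{pr^2}\le d^{(1/2+o(1))r}$.

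The fraction of configurations sharing $r$ nodes is at most $(t'^2/N)^r/r!$. Summing over $r$, this case contributes at most $\exp(td^{-1/3})\,\mathbb EZ$ to the conditional mean of $Z$.

*Case 2: $r>s/2$.* The second configuration has $u=t'-r$ new nodes. Let $M'$ count its constrained pairs that meet a new node. If $r\ge b$, then $M'\ge ub$. If $r<b$, then

$$M'\ge M-rb/2=su+(1-\sigma/2)rs-o(st).$$

Since $1<\sigma<2$, both cases give $M'\ge(1+c)su$ for a constant $c>0$.

These pairs are independent of the conditioning, and validity allows at most $2u$ of them to be edges. For a small constant $\theta>0$, this has probability at most

$$\theta^{-2u}e^{-(1-\theta)pM'}\le d^{-u}.$$

At most $3^{t'}(2N)^u/u!$ configurations have $u$ new nodes. So this case contributes at most $3^{t'}e^{2N/d}\le4^{t'}\le\mathbb EZ$.

Together, the two cases give $\Pr(Z>0)\ge\frac12\exp(-td^{-1/3})$.

*Concentration.* Let $Y$ be the maximum of $|A|+|D|$ over disjoint sets with $|A|\le a$ and $|D|\le b$, such that no edge joins $A$ to $D$ and every component of $H[D]$ has at most $\ell$ nodes. Under vertex exposure, one coordinate changes $Y$ by at most 1, and $Y\ge y$ is certified by $y$ coordinates. Talagrand's inequality [2, Section 7.7] gives

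$$\Pr(Y\le t'-\eta t)\,\Pr(Y\ge t')\le\exp\big(-\eta^2t^2/(4t')\big).$$

Since $d^{-1/3}=o(\eta^2)$, whp $Y>t'-\eta t$. At least $t$ nodes of a maximizing pair remain after the discards of Lemma 4. Any $t$ of them form a set $S$ with $P(S)\le\binom a2+b\ell$. Thus $\operatorname{sep}(S)\ge M-O(\eta t^2)$, and (4) gives the result. ∎

### 4.3. Value and Shape of the Optimum

**Theorem 2.** *Let $m\ge m_0(\varepsilon)$ and $0<\beta\le1-\varepsilon$. Then whp*

$$\big|\mathrm{OPT}-(t^2/2-st)_+\big|\le\varepsilon st .$$

*If $x\le2-\varepsilon$, then whp $\mathrm{OPT}=0$.*

*Proof.* Take $x_0$ as in Lemma 3, with $x_0\ge\max\{3,1/\varepsilon\}$. The lower bound on OPT is trivial for $x\le2$. It follows from Lemma 2 for $2\le x\le x_0$, and from Lemma 3 and (1) for $x\ge x_0$.

For the upper bound, we use Frieze's theorem [12]: when $Np$ is a large constant, $G(N,p)$ whp has an independent set of size $(2-o(1))\log(Np)/p$. With Lemma 4 and (3), this gives $\mathrm{OPT}=0$ for $x\le2-\varepsilon$.

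Lemma 5 covers $2+\varepsilon/2\le x\le x_0$. Since OPT is nondecreasing in $t$, its bound at $2+\varepsilon/2$ also covers $2-\varepsilon\le x\le2+\varepsilon/2$. For $x\ge x_0$, Theorem 1 with $\varepsilon/2$ gives

$$\mathrm{OPT}\le t^2/2-(1-\varepsilon/2)st+s^2/2\le t^2/2-(1-\varepsilon)st. \qquad ∎$$

The term $st$ in Lemma 2 does not depend on the component sizes. The next term rewards survivors in small components, and this determines the shape of the optimum.

**Theorem 3.** *Fix $x>2$ and let $m\ge m_0(x,\varepsilon)$. Whp every optimal solution has one component of size between $(g-\varepsilon)s$ and $(g+\varepsilon)s$, and all its other components have at most $\varepsilon s$ nodes. Moreover,*

$$\mathrm{OPT}=\frac{t^2}2-st-(\sigma\pm\varepsilon)\,s^2\,\frac{\log\log m}{\log m}.$$

*Proof.* Fix a small $\delta>0$, and let $S$ be optimal. Comparing Lemmas 2 and 5 gives $b_\delta(S)\ge(\sigma-o(1))s$. So the components larger than $\delta t$ hold at most $(g+o(1))s$ nodes.

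By Theorem 2, the squares of all component sizes sum to $(g^2+o(1))s^2$. The small components contribute at most $\delta x^2s^2$. The largest size $c_1$ therefore satisfies

$$(g-\delta x^2/g-o(1))s\le c_1\le(g+o(1))s .$$

The squares of the other sizes sum to at most $(2\delta x^2+o(1))s^2$. This proves the first statement when $\delta$ is small.

It also gives $b_\delta(S)\le t-c_1\le(\sigma+\delta x^2/g+o(1))s$. Lemmas 2 and 5 now yield the formula, since $n/d=(1+o(1))s/L$. ∎

## 5. Limits of Heuristics

Call $S$ *successful* if $\operatorname{out}(S)>(1+\varepsilon)s$. No set is successful when $x\le1$. By Lemma 3, whp none is successful when $x\ge x_0$. In the proofs below we may therefore assume $1\le x\le x_0$, so (3) applies. Put $\nu=\varepsilon s/8$.

Given a successful set, divide its good nodes according to their components. Merge two classes whenever both have at most $\nu$ nodes. We obtain the following property.

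**(∗)** The good nodes of $S$ form at most $q=O(1)$ classes with no edges between them. Outside each class lie at least $(1+\varepsilon/2)s$ good nodes of $S$.

We also use the bound $\binom nu\le d^u$ for $u\ge\nu$, which holds for large $m$.

### 5.1. Stable Rules

**Theorem 4.** *Let $m\ge m_0(\varepsilon)$ and $0<\beta\le1-\varepsilon$. Every stable rule has $\operatorname{out}(S)\le(1+\varepsilon)s$ whp.*

*Proof.* Suppose that a stable rule succeeds with probability at least $\rho>0$ for infinitely many $n$.

*Step 1: a chain of graphs.* Given $\xi$, a *redraw* chooses an edge uniformly and resamples its end from $\pi_{\cdot j}$, where $j$ is its sender. Relative to the uniform rewiring of Section 2.3, a redraw to $i$ has density $(j-1)\pi_{ij}$.

The moments of the $\xi_l$ give $\mathbb E\pi_{ij}^2=O(1/(ij))$. Hence $j^{1/2}\sum_{i<j}\mathbb E\pi_{ij}^{3/2}=O(1)$, so this density is bounded in $L^{3/2}$. By Hölder's inequality, a redraw also changes $o_n(n)$ survivors in expectation, averaged over $\xi$.

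Let a *step* consist of a Poisson number of redraws with mean $\lambda$, a constant to be chosen. Given $\xi$, this defines a stationary reversible chain $G_0,G_1,\dots$. Run the rule on every $G_\tau$ with the same random bits. Call a step *smooth* if both outputs are successful and they differ in at most $\nu$ nodes.

A step consists of two half-steps, so Cauchy–Schwarz at its midpoint shows that both outputs succeed with probability at least $\rho^2$. By stability, a step is smooth with probability at least $\rho^2-o_n(1)$. Fix a typical $\xi$ and random bits for which this probability is at least $\rho^2/2$.

Applying Cauchy–Schwarz at midpoints repeatedly, we find that for every power of two $T$,

$$\Pr(\text{the first $T$ steps are smooth})\ge(\rho^2/2)^T. \tag{5}$$

*Step 2: the output must move.* Choose a constant $K$ with $(K-1)\varepsilon\nu/5\ge2t$. Let $h=\lceil mn/\lambda\rceil$, and let $T$ be the least power of two with $T\ge Kh$.

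Write $S_\tau$ for the good nodes of the output at time $\tau$. Set $\tau_1=0$ and $U_l=S_{\tau_1}\cup\dots\cup S_{\tau_l}$. Let $\tau_{l+1}$ be the first time after $\tau_l$ at which $|S_\tau\setminus U_l|\ge\nu$.

In the $h$ steps after $\tau_l$, each edge is redrawn independently with probability at least $1/2$. Given the past, (2) therefore holds for $G_{\tau_l+h}$ with half the exponent.

If the output at that time is successful and has fewer than $\nu$ good nodes outside $U_l$, then (∗) gives at least $st/4$ pairs in different classes within $U_l$. For $l<K$, this has probability at most

$$(q+1)^{Kt}e^{-(1-\eta)zt/8}\le e^{-t}.$$

So, outside an event of probability $Ke^{-t}$, smoothness of all $T$ steps implies $\tau_K\le T$.

*Step 3: it cannot move gradually.* Suppose that all steps are smooth and $\tau_K\le T$. For $2\le l\le K$, the set $B_l=S_{\tau_l}\setminus U_{l-1}$ has between $\nu$ and $2\nu$ nodes.

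Let $\Pi_l$ consist of the pairs between $B_l$ and $S_{\tau_l}\cap U_{l-1}$ whose ends lie in different classes. By (∗), $|\Pi_l|\ge(1+\varepsilon/4)s|B_l|$. The sets $\Pi_l$ are disjoint, and $\Pi_l$ contains no edge of $G_{\tau_l}$.

Fix candidate times, sets and classes, and condition on the schedule of redraws. Each independently drawn edge must avoid every $\Pi_l$ for which it is present at time $\tau_l$. By disjointness, the bounds (2) multiply. The candidate therefore occurs with probability at most $d^{-(1+\varepsilon/5)\sum_l|B_l|}$.

For given sizes, there are at most $T^Kd^{\,t+\sum_l|B_l|}(q+1)^{K^2t}$ candidates. By the choice of $K$, the total probability is at most

$$n^{O(1)}e^{O(t)}d^{-t}\le e^{-t}.$$

Thus the left side of (5) is at most $(K+1)e^{-t}$. But $T\le2K(mn/\lambda+1)$, so the right side exceeds $e^{-t/2}$ once the constant $\lambda$ is large enough. This is a contradiction. ∎

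### 5.2. Incremental Searches

**Theorem 5.** *There is $\gamma=\gamma(\varepsilon)>0$ such that the following holds for $m\ge m_0(\varepsilon)$ and $0<\beta\le1-\varepsilon$. Consider polynomially many incremental searches, run separately, each visiting at most $m^\gamma t$ nodes. Whp all of them end with $\operatorname{out}(S)\le(1+\varepsilon)s$.*

*Proof.* Let $\gamma=\varepsilon^2/(80x_0)$, so that a search visits at most $n/\sqrt d$ nodes. Fix a sufficiently small $\delta=\delta(\varepsilon)>0$. Two properties hold whp.

(i) *Every successful set has at most $\nu/2$ good nodes with label at most $\delta n$.*

Otherwise, the pairs in different classes of (∗) satisfy $\sum w_iw_j\ge\nu s/(4\sqrt\delta)$. For small $\delta$, (2) bounds the probability by $d^{-2t}$. There are at most $(qd)^t$ choices of the set and its classes.

(ii) *For every set $Q$ of at most $n/\sqrt d$ nodes, fewer than $n/d$ nodes $j>\delta n$ send more than $\delta m$ edges to $Q$.*

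By Lemma 1, an edge sent by such a node avoids $Q$ with probability at least

$$(1-\eta)\sum_{2n/\sqrt d<i<j}\frac1{2\sqrt{ij}}=1-o(1).$$

So $j$ sends more than $\delta m$ edges to $Q$ with probability at most $2^m\,o(1)^{\delta m}\le4^{-m}$. For $n/d$ specified nodes, the probability is at most $4^{-2n}$. There are at most $4^n$ choices of those nodes and $Q$.

Suppose that (i) and (ii) hold and a search succeeds. From the good nodes of its output, discard those with label at most $\delta n$ and those sending more than $\delta m$ edges to visited nodes. At most $\nu$ nodes are discarded.

Let $B$ be the $\nu$ remaining nodes that were visited last. Mark the times at which the other remaining nodes were visited. By (∗), each node of $B$ lies in a different class from at least $(1+\varepsilon/4)s$ of the nodes visited at marked times.

A *pattern* records $B$, the marked times, and the classes attached to both. It does not record which nodes are visited at the marked times. The number of patterns is at most

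$$(qd)^\nu(em^\gamma q)^t=d^{\,\nu+\gamma t}e^{O(t)}.$$

Fix a pattern and run the search. At a marked time, let $v$ be the node about to be visited. The pattern can occur only if $v\notin B$ and all nodes of $B\cup\{v\}$ are good and unvisited. Each of them must also still send at least $(1-\delta)m$ unrevealed edges.

Given the past, the unrevealed edges are independent. One sent by $j$ ends at an unvisited node $i<j$ with probability at least $\pi_{ij}$. So $v$ has no edge to $u$ specified nodes of $B$ with probability at most $\exp(-(1-\delta)(1-\eta)ud/n)$.

Multiplying over the marked times, the pattern occurs with probability at most

$$\exp\big(-(1-\delta)(1-\eta)(1+\varepsilon/4)z\nu\big)\le d^{-(1+\varepsilon/5)\nu}.$$

Since $\gamma t\le\varepsilon\nu/10$, the sum over patterns is at most $e^{-t}$. A union bound over the searches completes the proof. ∎

Each start of the heuristic of [3] is an incremental search, provided its scanning order is chosen independently of the edges. We count a node as visited when it enters the survivor set, and we stop the independent set if it reaches $t$ nodes. To test a node for independence, reinsertion or exchange, the heuristic needs only the edges at current survivors. Rejected moves therefore require no visits, and a start visits at most $t$ nodes plus one for each accepted exchange.

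Theorems 2, 4 and 5, together with (1), give the following.

**Corollary 1.** *Fix $x>1$ and $\varepsilon>0$. There is $\gamma>0$ such that, for all large $m$, each of the following whp leaves at least $((x-1)^2-\varepsilon)s^2/2$ connected pairs:*

- *any stable rule;*
- *the heuristic of [3], with scanning orders independent of the edges, at most $n$ starts, and at most $(m^\gamma-1)t$ accepted exchanges per start.*

*In contrast, whp $\mathrm{OPT}=0$ if $x<2$, and $\mathrm{OPT}\le((x-1)^2-1+\varepsilon)s^2/2$ if $x\ge2$.*

## 6. Conclusion

For Barabási–Albert graphs of large constant degree, we determined the CNP optimum up to $\varepsilon st$ for every fixed budget fraction of at least $\varepsilon$. For fixed $t/s>2$, we also found its second-order term and showed that optimal solutions have a single large component. Deleting the neighbors of young nodes is best to first order among stable rules. For fixed $t/s>1$, no rule that returns an optimal solution is stable under rewiring one edge.

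Three restrictions remain. The proofs need $m$ to be large, so they do not cover the instances of [3], which have about two to four edges per node. The bound on the heuristic assumes a cap on accepted exchanges, and we have not shown that an uncapped run respects it. Finally, Section 5 concerns two specified classes of methods and does not exclude a better polynomial-time algorithm outside them.
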